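\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Quadratic Metric Elicitation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Hiranandani, Mathur, Narasimhan and Koyejo says that a quadratic performance metric over $k$ classes can be elicited from $O(k^2\log(1/\epsilon))$ noisy pairwise comparisons. We give a short, self-contained proof, using a simplified procedure made of bisection and one linear least-squares fit. The printed theorem omits a non-degeneracy condition that its proof uses. We show that it is false without such a condition, and we prove it under a weaker one than the original proof needs. Our error bounds imply the original ones and are linear in the feedback noise, which is optimal.
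\end{abstract}

\section{Introduction}

\emph{Why do a few pairwise comparisons determine a quadratic performance metric?} A doctor choosing between two diagnostic classifiers can often say which is better without being able to score either. \emph{Metric elicitation} \citep{H19a,H19b} recovers the underlying metric from such answers. \citet{H22}, henceforth HMNK, extended it from linear to quadratic functions of predictive rates, which arise in fairness and in class-imbalanced learning. Their main theorem bounds the elicitation error after a number of queries that is linear in the number of unknowns.

The difficulty is that local comparisons reveal the direction of a gradient but not its length. HMNK deal with this in four stages. They import a guarantee for linear elicitation, treat the Taylor remainder on small balls as additional noise, solve for the coefficients in terms of nested ratios of slopes, and propagate errors through those ratios.

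Our high-level idea is to avoid solving for the coefficients. We fit a quadratic to the observed gradient directions, and show that two quadratics with nearly parallel gradients are nearly proportional. Parallelism is a bilinear condition, so this follows by adding and subtracting its instances at opposite points. No Taylor remainder appears, because a central difference of a quadratic is exact.

The contributions are as follows.
\begin{itemize}
\item We prove the query and error bounds of HMNK's Theorem~1 from two short lemmas, without using any external result.
\item We make all constants explicit and obtain an error that is linear in the oracle's noise.
\item We identify the hypothesis missing from the printed theorem. One example shows both that it cannot be dropped and that our noise term is optimal for fixed $k$.
\end{itemize}

\textbf{Paper Organization:} Section~\ref{sec:background} gives the setup and the original statement. Section~\ref{sec:proc} describes the procedure, and Section~\ref{sec:guar} states its guarantees. Related work and a discussion follow in Sections~\ref{sec:related} and~\ref{sec:disc}. Appendices~\ref{app:slope} and~\ref{app:main} contain the entire proof of the main theorem, and Appendix~\ref{app:lb} contains the example.

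\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A vector--matrix pair has norm $\|(a,B)\|=(\|a\|^2+\|B\|_F^2)^{1/2}$. For $u,v\in\R^k$, let $u\wedge v=(u_iv_l-u_lv_i)_{i<l}$. This product is bilinear and antisymmetric, and $\|u\wedge v\|^2=\|u\|^2\|v\|^2-\inner uv^2$. If $f$ is a unit vector, then $\|f\wedge u\|$ is the distance from $u$ to the line $\R f$. Splitting $u$ into its components along and orthogonal to $f$ gives
\begin{equation}
\|u\wedge v\|\le\|u\|\,\|f\wedge v\|+\|v\|\,\|f\wedge u\|.
\label{eq:wedge}
\end{equation}

\section{Background}
\label{sec:background}

\subsection{Metric Elicitation: Problem Setup}

There are $k\ge2$ classes. A randomized classifier $h$ is represented by its rate vector $r\in[0,1]^k$, where $r_i=\mathbb P(h(X)=i\mid Y=i)$. Uniform guessing has rate $o=(1/k,\dots,1/k)$. As in HMNK, the procedure is given a closed ball $\Scal$ of achievable rates, with center $o$ and radius $\rho>0$. Their assumption on the data distribution serves only to supply this ball. Since $\Scal\subseteq[0,1]^k$, we have $\rho\le1/k\le1/2$.

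\begin{definition}[Oracle with noise $\epsilon_\Omega\ge0$]
An oracle for a metric $\phi$ answers $\Omega(r_1,r_2)=1$ if $\phi(r_1)-\phi(r_2)>\epsilon_\Omega$, and $\Omega(r_1,r_2)=0$ if $\phi(r_1)-\phi(r_2)<-\epsilon_\Omega$. Otherwise it may give either answer.
\end{definition}

\subsection{Quadratic Performance Metrics}

\begin{definition}[Quadratic metric]
A quadratic metric is a function $\phi(r)=\inner ar+\frac12r^TBr$, where $B$ is symmetric negative semi-definite and the pair $w=(a,B)$ has norm $1$.
\end{definition}

Put $d=a+Bo$, so that $\nabla\phi(z)=d+B(z-o)$. Following HMNK's theorem, we take $\phi$ to be $1$-Lipschitz, so $\|\nabla\phi\|\le1$ on $\Scal$. Define $\sigma\in[0,1]$ by
\begin{equation}
\sigma^2=\|d\|^2\|B\|_F^2-\|Bd\|^2=\sum_{j=1}^k\|d\wedge Bx_j\|^2,
\label{eq:sigma}
\end{equation}
where $x_1,\dots,x_k$ is any orthonormal basis.

\begin{assumption}
\label{as:sigma}
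$\sigma>0$. Equivalently, $d\ne0$ and $B$ is not a scalar multiple of $dd^T$.
\end{assumption}

HMNK also assume $d\neq0$. Given that, Assumption~\ref{as:sigma} excludes only the metrics that are functions of the single number $\inner dr$. It holds whenever $B$ has rank at least two, as it does for the Q-mean.

\subsection{The Original Guarantee}
\label{ssec:orig}

HMNK's procedure has a search tolerance $\epsilon$ and works in $k+2$ small balls of radius $\varrho<\rho$. Their Theorem~1 assumes that $\varrho\gg\epsilon_\Omega$ and that the gradient is non-zero at the centers of these balls. It asserts that $O(k^2\log(1/\epsilon))$ queries give
\begin{equation}
\|a-\hat a\|=O(\sqrt k\,\eta),\qquad \|B-\hat B\|_F=O(k\sqrt k\,\eta),\qquad\text{where }\ \eta=\epsilon+\sqrt{\varrho+\epsilon_\Omega/\varrho}.
\label{eq:orig}
\end{equation}
The hidden constants are Lipschitz constants of their reconstruction formula, and they depend on the metric and on the radii.

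\begin{remark}[The original proof needs Assumption~\ref{as:sigma}]
\label{rem:hidden}
That formula, their equation~(9), divides by a difference of two slope ratios. With $\ell=\rho-\varrho$, the exact value of this difference is
\[
\frac{d_2-\ell B_{21}}{d_1-\ell B_{11}}-\frac{d_2+\ell B_{21}}{d_1+\ell B_{11}}=\frac{-2\ell m}{d_1^2-\ell^2B_{11}^2},\qquad m=d_1B_{21}-d_2B_{11}.
\]
Their proof therefore requires $m\ne0$. Taking the standard basis in~\eqref{eq:sigma} shows that $\sigma\ge|m|$. Assumption~\ref{as:sigma} is strictly weaker than this requirement: if $d$ lies on the first axis and $B$ is a negative multiple of $I$, then $m=0<\sigma$.
\end{remark}

\section{Quadratic Metric Elicitation}
\label{sec:proc}

Fix a tolerance $\epsilon\in(0,1/2]$, and put
\[
s=\rho/2,\qquad T=\lceil\log_2(\pi/\epsilon^3)\rceil,\qquad \delta=2\sqrt k\,(\epsilon^3+\epsilon_\Omega/\rho).
\]
The procedure uses $s$ and $T$. It does not need to know $\epsilon_\Omega$ or $\sigma$.

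\subsection{Local Slopes without Approximation}

If $\|z-o\|\le s$ and $v$ is a unit vector, then both rates $z\pm sv$ lie in $\Scal$, and
\begin{equation}
\phi(z+sv)-\phi(z-sv)=\rho\,\inner{\nabla\phi(z)}{v}.
\label{eq:mid}
\end{equation}
One comparison thus tests the sign of a directional derivative. By bisection we find $k-1$ orthogonal directions in which the derivative nearly vanishes. The remaining direction estimates the slope.

\begin{lemma}[Slope elicitation]
\label{lem:slope}
Let $\|z-o\|\le s$. The routine $\textsc{Slope}(z)$ of Appendix~\ref{app:slope} makes at most $k(T+1)$ queries in $\Scal$. It returns a unit vector $f$ such that $\|\nabla\phi(z)-\gamma f\|\le\delta$ for some $\gamma\in[0,1]$.
\end{lemma}

The error is additive, so the lemma holds even where the gradient vanishes.

\subsection{Eliciting Metric Coefficients}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\underline{\textbf{Algorithm 1: Least-Squares Elicitation}}\\[3pt]
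\textbf{Input:} ball $\Scal$, tolerance $\epsilon$, oracle $\Omega$\\
1: \ $f\leftarrow\textsc{Slope}(o)$\\
2: \ Choose an orthonormal basis $x_1,\dots,x_k$ with $\inner f{x_j}=1/\sqrt k$ for all $j$\\
3: \ $f_z\leftarrow\textsc{Slope}(z)$ for each $z$ in $Z=\{o\pm sx_j:1\le j\le k\}$\\
4: \ $\tilde B\leftarrow$ any minimizer of $L(C)=\sum_{z\in Z}\|f_z\wedge(f+C(z-o))\|^2$ over symmetric $C$\\
\textbf{Output:} $\hat w=(\hat a,\hat B)$, the pair $(f-\tilde Bo,\,\tilde B)$ scaled to norm $1$
}}
\end{center}

\textbf{Collect slopes (Lines 1--3).} For the basis, take the columns of any orthogonal matrix that maps $(1,\dots,1)/\sqrt k$ to $f$.

\textbf{Fit the metric (Line 4).} We fix the scale by taking the gradient at $o$ to be $f$. The gradient at each $z\in Z$ should then lie near the line $\R f_z$. This is a linear least-squares problem, so a minimizer exists and can be found by solving a linear system. The pair $(f-\tilde Bo,\tilde B)$ is non-zero because $f\neq0$.

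\textbf{Why the fit succeeds.} Suppose the slopes are exact, and rescale so that $d=f$. If $B+E$ also fits them, then $(f\pm sBx_j)\wedge Ex_j=0$ for both signs. Adding the two equations gives $f\wedge Ex_j=0$ for all $j$, so $E=\mu ff^T$ by symmetry. Subtracting them gives $\mu\,Bx_j\wedge f=0$ for all $j$, so $\mu=0$ because $\sigma>0$. The proof in Appendix~\ref{app:main} is this argument with the errors retained.

\section{Guarantees}
\label{sec:guar}

\begin{theorem}
\label{thm:main}
Let $\phi$ be a $1$-Lipschitz quadratic metric satisfying Assumption~\ref{as:sigma}, and let $\epsilon\in(0,1/2]$ and $\epsilon_\Omega\ge0$. Algorithm~1 makes $O(k^2\log(1/\epsilon))$ queries, all in $\Scal$, and its output satisfies
\begin{equation}
\|w-\hat w\|\le\frac{800\,k\sqrt k}{\sigma\rho^2}\Big(\epsilon^3+\frac{\epsilon_\Omega}{\rho}\Big).
\label{eq:strong}
\end{equation}
Consequently, for every $\varrho\in(0,1]$,
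\begin{equation}
\max\big\{\|a-\hat a\|,\ \|B-\hat B\|_F\big\}\le\frac{15}{\sigma^{1/3}\rho}\,\sqrt k\,\Big(\epsilon+\sqrt{\varrho+\epsilon_\Omega/\varrho}\Big).
\label{eq:weak}
\end{equation}
\end{theorem}

The constant in the query count is absolute. Inequality~\eqref{eq:weak} gives both bounds in~\eqref{eq:orig}, with $\sqrt k$ in place of $k\sqrt k$ for the matrix. The best choice of $\varrho$ in~\eqref{eq:orig} leaves a noise term of order $\epsilon_\Omega^{1/4}$, whereas~\eqref{eq:strong} is linear in $\epsilon_\Omega$.

Neither HMNK's procedure nor Algorithm~1 forces $\hat B$ to be negative semi-definite. If that is wanted, project $\hat B$ onto this cone and renormalize the pair, which at most doubles the error. (If the projected pair is zero, the error was at least $1$, and any metric will do.)

\begin{theorem}[\textbf{Lower Bound}]
\label{thm:lb}
Let $b,\mu\in[0,1]$ and $\epsilon_\Omega\ge2\mu b\rho^3$. There are two quadratic metrics with the following properties. Both are $1$-Lipschitz with non-zero gradient throughout $[0,1]^k$, and both have $b/5\le\sigma\le b$. Their matrices differ by at least $\mu/3$ in Frobenius norm. Yet a single oracle is valid for both on $\Scal$, and on all of $[0,1]^k$ if $b=0$.
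\end{theorem}

Take $b=0$, $\mu=1$ and $\epsilon_\Omega=0$. Both metrics meet HMNK's printed hypotheses, and no comparison separates them. So~\eqref{eq:orig} fails for one of them as $\epsilon,\varrho\to0$, whatever the procedure, even if the constants depend on the metric. Assumption~\ref{as:sigma} therefore cannot be dropped.

For $b>0$, take $\mu=\min\{1,\epsilon_\Omega/(2b\rho^3)\}$. Every estimate is at distance at least $\mu/6$ from one of the two metrics. For fixed $k$ and queries in $\Scal$, the noise term $\epsilon_\Omega/(\sigma\rho^3)$ in~\eqref{eq:strong} thus has the optimal worst-case order whenever it is at most~$1$.

\section{Related Work}
\label{sec:related}

Metric elicitation began with \citet{H19a,H19b}, who treat linear and linear-fractional metrics. The plan of measuring slopes at $O(k)$ centers is due to HMNK, as are the use of the symmetry of $B$ and the use of a pair of opposite centers. We keep this plan and replace the slope routine, the reconstruction and the analysis.

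Gradient directions are also estimated in optimization with comparison oracles \citep{KNT21,Tao24,SX26}. Our slope routine is the orthogonal-complement construction of \citet{SX26}. We prove the version we need, which is short because of the classical identity~\eqref{eq:mid}.

The closest later work is that of \citet{W26}, who estimate the normalized Hessian of a general smooth function from $\tilde O(k^2)$ exact comparisons. They also measure gradient directions at a point and at opposite pairs around it. They solve triangles to find the directions and relative lengths of the columns, treat two degenerate cases separately, and use a further routine for the ratio of the Hessian norm to the gradient norm. For quadratics, Line~4 replaces all of these steps. \citet{KD24} learn a Mahalanobis distance from triplet comparisons by binary search, a setting with no unknown linear term.

Turning parallelism into linear least squares through a cross product is the \emph{direct linear transformation} of computer vision \citep{HZ04}. What we add is the choice of centers in Lines~2--3, the stability argument of Appendix~\ref{app:main}, and the example behind Theorem~\ref{thm:lb}.

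\section{Discussion}
\label{sec:disc}

The guarantee for quadratic elicitation follows from bisection and one bilinear identity.

\textbf{Advantages:} The proof has no Taylor remainder, no pivot coordinate and no ratios of estimated slopes. It needs no condition on the gradients at the points of $Z$ and no upper bound on the noise. It never uses the semi-definiteness of $B$.

\textbf{Limitations:} Theorem~\ref{thm:main} establishes HMNK's guarantee for Algorithm~1 above and does not analyze their closed-form reconstruction. When $\sigma=0$, a case that includes linear metrics, Line~1 still estimates the direction of a non-zero $d$, but we claim nothing about $B$. Finally, $\rho\le1/k$, so the powers of $1/\rho$ that HMNK absorb into constants, and that we display, grow with the number of classes.

\textbf{Future Work:} We have not determined the optimal power of $k$ in~\eqref{eq:strong}.

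\appendix

\section{Slope Elicitation}
\label{app:slope}

To \emph{test} a unit vector $v$ is to query $\Omega(z+sv,z-sv)$. To \emph{orient} $v$ is to test it and to replace it by $-v$ if the answer is $0$.

\textbf{The routine $\textsc{Slope}(z)$.} For $i=1,\dots,k-1$, do the following.
\begin{enumerate}
\item Choose a two-dimensional subspace orthogonal to $v_1,\dots,v_{i-1}$. Orient a unit vector $u$ in it, and take a half circle in it from $u$ to $u'=-u$.
\item Halve this arc $T$ times. Each time, test the midpoint of the arc, and let it replace $u$ if the answer is $1$ and $u'$ otherwise. At the end set $v_i=u$.
\end{enumerate}
Then orient a unit vector $f$ orthogonal to $v_1,\dots,v_{k-1}$, and return it.

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
There are $(k-1)(T+1)+1$ queries. Put $g=\nabla\phi(z)$ and $\nu=\epsilon_\Omega/\rho$. By~\eqref{eq:mid}, the answer $1$ to a test of $v$ implies $\inner gv\ge-\nu$, and the answer $0$ implies $\inner gv\le\nu$. Hence $\inner gu\ge-\nu$ and $\inner g{u'}\le\nu$ throughout each bisection. At the end $\|u-u'\|\le\pi2^{-T}\le\epsilon^3$. Since $\|g\|\le1$, this gives $|\inner g{v_i}|\le\nu+\epsilon^3$.

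Let $\gamma=|\inner gf|\le1$. Since $\inner gf\ge-\nu$, we have $|\inner gf-\gamma|\le2\nu$. So every coordinate of $g-\gamma f$ in the orthonormal basis $v_1,\dots,v_{k-1},f$ has absolute value at most $2(\nu+\epsilon^3)=\delta/\sqrt k$.
\end{proof}

\section{Elicitation Guarantee}
\label{app:main}

Let $f$ and $x_1,\dots,x_k$ be as in Algorithm~1. Put $P=I-ff^T$, so that $\|f\wedge v\|=\|Pv\|$ for all $v$.

\begin{lemma}
\label{lem:rigid}
For a symmetric matrix $E$, let
\[
\alpha=\Big(\sum_j\|f\wedge Ex_j\|^2\Big)^{1/2}=\|PE\|_F,\qquad \beta=\Big(\sum_j\|Bx_j\wedge Ex_j\|^2\Big)^{1/2}.
\]
Then $\|PB\|_F\,\|E\|_F\le\sqrt k\,(4\alpha+\beta)$.
\end{lemma}

\begin{proof}
Write $E=\mu ff^T+F$, where $\mu=f^TEf$ and $F=PE+ff^TEP$. Since $EP=(PE)^T$, we have $\|F\|_F\le2\alpha$. Since $\inner f{x_j}=1/\sqrt k$,
\[
\frac{\mu}{\sqrt k}\,Bx_j\wedge f=Bx_j\wedge Ex_j-Bx_j\wedge Fx_j .
\]
Taking the $\ell_2$ norm over $j$ and using $\|Bx_j\|\le1$ gives $|\mu|\,\|PB\|_F\le\sqrt k\,(\beta+2\alpha)$. The claim follows from $\|E\|_F\le|\mu|+2\alpha$ and $\|PB\|_F\le1$.
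\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $2k+1$ calls to \textsc{Slope} use at most $(2k+1)k(T+1)$ queries. Put $\xi=k\delta/(\sigma\rho^2)\ge\delta$, so that~\eqref{eq:strong} reads $\|w-\hat w\|\le400\xi$. Since $\|w-\hat w\|\le2$, we may assume $\delta\le\sigma/2$. Lemma~\ref{lem:slope} gives $\gamma\in[0,1]$ with $\|d-\gamma f\|\le\delta$. By~\eqref{eq:sigma} and the triangle inequality,
\begin{equation}
\gamma\|PB\|_F\ge\sigma-\delta\ge\sigma/2 .
\label{eq:gamma}
\end{equation}
In particular $\gamma>0$. We compare the true metric with $\gamma$ times the fitted one. Set
\[
w'=\gamma\,(f-\tilde Bo,\,\tilde B),\qquad E=\gamma\tilde B-B,\qquad N=\max\{1,\|w'\|\}.
\]

\textbf{The gradients are nearly parallel.} For $z\in Z$, let
\[
p_z=\gamma f+B(z-o),\qquad q_z=\gamma f+\gamma\tilde B(z-o).
\]
Both vectors have norm at most $2N$. The vector $p_z$ is within $\delta$ of $\nabla\phi(z)$, which is within $\delta$ of the line $\R f_z$. Since $\tilde B$ minimizes $L$,
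\[
\sum_{z\in Z}\|f_z\wedge q_z\|^2=\gamma^2L(\tilde B)\le\gamma^2L(B/\gamma)=\sum_{z\in Z}\|f_z\wedge p_z\|^2\le8k\delta^2 .
\]
Applying~\eqref{eq:wedge} with the unit vector $f_z$ gives
\begin{equation}
\sum_{z\in Z}\|p_z\wedge q_z\|^2\le8N^2\sum_{z\in Z}\big(\|f_z\wedge p_z\|^2+\|f_z\wedge q_z\|^2\big)\le128N^2k\delta^2 .
\label{eq:parallel}
\end{equation}

\textbf{The matrices are close.} For $z=o\pm sx_j$ we have $q_z-p_z=\pm sEx_j$, so
\[
p_z\wedge q_z=\pm s\gamma\,f\wedge Ex_j+s^2\,Bx_j\wedge Ex_j .
\]
By the parallelogram law, the left side of~\eqref{eq:parallel} equals $2(s\gamma\alpha)^2+2(s^2\beta)^2$, with $\alpha,\beta$ as in Lemma~\ref{lem:rigid}. Thus $s\gamma\alpha$ and $s^2\beta$ are each at most $8N\sqrt k\,\delta$. Now use~\eqref{eq:gamma} and Lemma~\ref{lem:rigid}, together with $4\le1/s$ and $\gamma\le1$:
\[
\frac\sigma2\,\|E\|_F\le\sqrt k\,(4\gamma\alpha+\gamma\beta)\le\frac{16Nk\delta}{s^2}.
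\]
Since $s=\rho/2$, this says that $\|E\|_F\le128N\xi$.

\textbf{Normalization.} We have $w'-w=(\gamma f-d-Eo,\,E)$ and $\|o\|\le1$. Hence
\[
\|w'-w\|\le\delta+\tfrac32\|E\|_F\le193N\xi .
\]
Write $w'=t\hat w$ with $t=\|w'\|$, so that $|1-t|\le\|w'-w\|$. Each of $\hat w-w$ and $t(\hat w-w)$ is at distance $|1-t|$ from $w'-w$. Therefore $N\|\hat w-w\|\le2\|w'-w\|$, which is the Massera--Sch\"affer inequality. This gives $\|\hat w-w\|\le386\xi$ and proves~\eqref{eq:strong}.

\textbf{The original form.} For $\varrho\le1$ we have $\epsilon_\Omega\le\sqrt\varrho\cdot(\epsilon_\Omega/\varrho)\le(\varrho+\epsilon_\Omega/\varrho)^{3/2}$. Hence $\epsilon^3+\epsilon_\Omega\le\eta^3$, with $\eta$ as in~\eqref{eq:orig}. Using $\|w-\hat w\|\le2$, then~\eqref{eq:strong} and $\rho\le1$,
\[
\|w-\hat w\|^3\le4\|w-\hat w\|\le\frac{3200\,(\sqrt k\,\eta)^3}{\sigma\rho^3}.
\]
Taking cube roots proves~\eqref{eq:weak}.
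\end{proof}

\section{Lower Bound}
\label{app:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Write $y=r-o$. For $t\in\{0,\mu\}$, let
\[
\psi_t=y_1-\tfrac t2\,y_1^2-\tfrac b2\,y_2^2 .
\]
Up to an additive constant, $\psi_t$ has coefficients $a=(1+t/k,\,b/k,\,0,\dots,0)$ and $B=-\mathrm{diag}(t,b,0,\dots,0)$. The norm $n_t$ of this pair satisfies $1\le n_t^2\le5$. The two metrics are $\psi_t/n_t$, with the additive constants dropped.

On $[0,1]^k$, the gradient $(1-ty_1,\,-by_2,\,0,\dots,0)$ of $\psi_t$ has a positive first coordinate, and its squared norm is at most $(1+t/k)^2+b^2\le n_t^2$. So both metrics are $1$-Lipschitz with non-zero gradient. By~\eqref{eq:sigma} they have $\sigma=b/n_t^2\in[b/5,b]$. The $(1,1)$ entries of their matrices differ by $\mu/n_\mu\ge\mu/3$.

The function $G(u)=u-\mu u^2/2$ is strictly increasing for $u\le1$, and $\psi_0\le1$ on $[0,1]^k$. So the exact oracle for $\psi_0$ is also exact for $G(\psi_0)$. Moreover,
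\[
G(\psi_0)-\psi_\mu=\tfrac{\mu b}{4}\,y_2^2\,\big(2y_1-\tfrac b2\,y_2^2\big).
\]
This vanishes identically if $b=0$, and on $\Scal$ its absolute value is at most $\mu b\rho^3\le\epsilon_\Omega/2$. The exact oracle for $\psi_0$ therefore agrees with $\psi_\mu$ on every pair in $\Scal$ (in $[0,1]^k$ if $b=0$) whose $\psi_\mu$-values differ by more than $\epsilon_\Omega$. Since $n_\mu\ge1$, it is a valid oracle for both metrics.
\end{proof}

\end{document}
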